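# Privacy from Spare Samples: How Stable Can Dataset Condensation Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

The case for privacy of dataset condensation rests on a stability property: with a linear feature extractor and a fixed initialization, one of $n$ records moves the $m$ synthetic samples by only $O(1/n)$. We ask how much of this property any algorithm can retain for a random ReLU extractor. The quantity that matters is the probability, over the initialization, that one record moves the synthetic set by a constant. At matching error $\alpha$, we construct a condenser for which this probability is at most of order $n^{-(m-O(\alpha^{-2}\log(m\alpha^2)))}$, with constants independent of the data dimension. Conversely, in high dimension and for $m$ up to exponential in $\alpha^{-1/3}$, every condenser has probability at least of order $n^{-(m-\Omega(\alpha^{-2}))}$. Thus about $\alpha^{-2}$ samples pay for accuracy, and each further sample buys one factor of $1/n$. The same exponents govern the differential privacy parameter $\delta$ of Gibbs training when the initialization is public.

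## 1. Introduction

Dataset condensation (DC) replaces a large training set by a few synthetic samples. Dong, Zhao and Lyu (2022) proposed that it also protects the original records, with no noise added for that purpose. Their proof runs distribution matching (DM) twice from the same initialization, on datasets that differ in one record. With a linear extractor, each synthetic sample moves by $O(1/n)$, which gives an $O(m/n)$ bound on the leakage of a trained model.

However, linear DM only translates the initialization to the mean of the data (Carlini et al., 2022). Useful extractors are non-linear. Their matching loss is non-convex, and one record may send the optimization to a different solution. Dong et al. argue informally that their conclusions persist in this case.

In this work, we ask what is possible for an arbitrary algorithm: *how unlikely can it be that one record visibly changes an accurate synthetic set?* Random subsampling suggests the answer $m/n$, which worsens with $m$. We find that the optimal rate in $n$ improves with $m$. A spare sample lets the condenser bring in a new direction gradually while it retires an old one, and a topological obstruction limits how much each spare sample can help.

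Our contributions are the following:

- We construct an almost surely accurate condenser whose sensitivity is $O(1/n)$ in every moment up to order $m-O(\alpha^{-2}\log(m\alpha^2))$, uniformly in the dimension.
- We prove that no condenser exceeds order $m-\Omega(\alpha^{-2})$ in the range stated above. For every $m$, none exceeds order $2m$, even at constant accuracy.
- We transfer both bounds to the privacy of models trained on the synthetic data.

## 2. Background and Related Work

### 2.1 Dataset Condensation

DM (Zhao & Bilen, 2021) chooses a synthetic set $\mathcal S$ whose mean feature is close to that of the target set $\mathcal T$, on average over a random extractor $\psi_\vartheta$. Let $\varphi(x)$ be the function $\vartheta\mapsto\psi_\vartheta(x)$, viewed in $L^2$. Without augmentation, the DM loss is

$$\|\Phi(\mathcal S)-\Phi(\mathcal T)\|^2,\qquad \Phi(\mathcal T)=\frac1{|\mathcal T|}\sum_{x\in\mathcal T}\varphi(x).$$

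Maurey's sampling argument gives loss $\alpha^2$ with $O(\alpha^{-2})$ samples (see Barron, 1993). Recent work computes the first-order sampling error of DM (arXiv:2612.32843) and attacks distilled datasets (Chen et al., 2026). Those studies concern particular algorithms, whereas we optimize over all of them.

### 2.2 Sensitivity and Privacy

The closest positive results we know bound *average* sensitivity. They include coresets whose expected change is $O(1/n)$ (Yoshida & Ito, 2022) and algorithms that are Lipschitz in expectation under shared randomness (Kumabe & Yoshida, 2023). A first-moment bound allows a constant change with probability of order $1/n$. That is too weak for privacy, since publishing a random record has the same behaviour. We know of no earlier upper or lower bound on the highest attainable moment.

Our construction borrows randomized range finding (Halko et al., 2011). It also uses walks that move orthogonally to the gradient of a potential, in directions of low curvature, as in discrepancy minimization (Levy et al., 2017; Pesenti & Vladu, 2023). Topological obstructions to stability appear in nonlinear approximation (DeVore et al., 1989), replicable learning (Chase et al., 2024) and canonicalization (Dym et al., 2024). We use Dold's theorem, and turn the dimension of the obstruction into an exponent of $n$.

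## 3. Problem Statement

A dataset $\mathcal T$ is a multiset of $n$ points in the unit ball of $\mathbb R^d$. Two datasets are *neighbors* if they differ by replacing at most one record. As in Dong et al., we treat a single class.

**Condenser.** A condenser is a measurable map from $\mathcal T$ and a random seed $\omega$ to a multiset $\mathcal S=\{s_1,\dots,s_m\}\subset\mathbb R^d$. The seed contains the initialization and all other randomness. Synthetic samples may have any norm. We call $\mathcal S$ *$\alpha$-accurate* if $\|\Phi(\mathcal S)-\Phi(\mathcal T)\|\le\alpha$.

**Adversary Goal.** The adversary fixes neighbors $\mathcal T,\mathcal T'$ and tries to tell which one was used.

**Adversary Knowledge.** The seed is drawn after the pair is fixed. The adversary sees the seed and the trained model.

**Stability Metric.** For outputs $\mathcal S,\mathcal S'$ obtained with the same seed, let

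$$\Delta(\mathcal S,\mathcal S')=\min_{\pi}\sum_{j=1}^m\|s_j-s'_{\pi(j)}\|,$$

where $\pi$ ranges over permutations. The *failure probability* at tolerance $t$ is

$$\beta_n(t)=\sup_{\text{neighbors }\mathcal T,\mathcal T'}\ \mathbb P_\omega\big[\mathcal S\text{ is not }\alpha\text{-accurate for }\mathcal T,\ \text{ or }\ \Delta(\mathcal S,\mathcal S')>t\big].$$

Linear DM with random initialization matches exactly and always has $\Delta\le 2m/n$.

## 4. Theoretical Analysis

**Overview.** Section 4.1 specifies the extractors. Section 4.2 bounds the best failure probability from both sides. Section 4.3 applies these bounds to trained models.

### 4.1 Assumptions & Notations

Write $\hat x=x/\|x\|$. Expressions of the form $\|x\|f(\hat x)$ are zero at $x=0$.

**Assumption 4.1.** The extractor satisfies

$$\langle\varphi(x),\varphi(x')\rangle=\|x\|\|x'\|\,\kappa(\hat x\cdot\hat x'),\qquad \kappa(t)=\sum_{i\ge0}a_it^i,$$

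where $a_i\ge0$, $\sum a_i=1$, $\sum ia_i\le1$, and $a_0,a_2,a_4>0$.

The two-layer extractor of Dong et al., normalized as $\sqrt2\,\mathrm{ReLU}(\vartheta\cdot x)$ with $\vartheta\sim\mathcal N(0,I_d)$, has the arc-cosine kernel (Cho & Saul, 2009)

$$\kappa_1(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)t}{\pi}=\frac1\pi+\frac t2+\frac{t^2}{2\pi}+\frac{t^4}{24\pi}+\cdots.$$

Its coefficients are nonnegative and $\kappa_1(1)=\kappa_1'(1)=1$, so it satisfies the assumption. So do its iterates, which are the kernels of infinitely wide bias-free ReLU networks of any depth.

The assumption makes $\varphi$ positively homogeneous, with $\|\varphi(x)\|=\|x\|$. It also makes $\varphi$ 1-Lipschitz, since $1-\kappa(t)\le1-t$. Unless stated otherwise, positive constants $c,C,t_0$ depend only on $m,\alpha,\kappa$, and not on $n$ or $d$.

### 4.2 Analysis of Synthetic Data

**Proposition 4.2 (Stable condensation).** *Let $0<\alpha\le1$, $k=\lceil8/\alpha^2\rceil$ and $m\ge130k$. Put*

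$$\gamma_-=m-26k\ln(m/k).$$

*For every $n$ and $d$ there is a condenser with the following properties.*

1. *For every dataset, its output is almost surely $\alpha$-accurate.*
2. *For all neighbors, $\mathbb E\,\Delta(\mathcal S,\mathcal S')^{\gamma_-}\le Cn^{-\gamma_-}$.*

*In particular, $\beta_n(t)\le C(nt)^{-\gamma_-}$ for all $t>0$.*

The hypothesis ensures $\gamma_->2$. The proof is in Appendix A. We first build a stable synthetic set that is too large, but whose size does not depend on $d$. We then remove its samples by a random walk on their weights. A concave penalty provides almost $m$ directions in which the walk can move without losing accuracy. A step is sensitive to the data only if a random vector is nearly orthogonal to all these directions at once.

**Proposition 4.3 (Limit of stability).** *There is $c_0>0$, depending only on $\kappa$, such that every condenser satisfies*

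$$\beta_n(t_0)\ge c\,n^{-\gamma_+}$$

*in each of the following cases.*

1. *If $\alpha^2\le a_2/8$ and $d\ge4m+2$, this holds with $\gamma_+=2m$.*
2. *If $\alpha\le c_0/\log_2^3(2m)$, $m\ge\alpha^{-2}$, $n\ge4m$ and $d\ge13m\log_2(2m)$, this holds with $\gamma_+=m-c_0\alpha^{-2}$.*

The proof is in Appendix B. For the second case, we arrange the data near $p>m$ clusters that are cyclically permuted as the dataset varies. An accurate synthetic set must visit some of them and cannot visit all. Such a choice cannot be made continuously over our family, which contains only $O(n^{\gamma_+})$ datasets.

**Remark 4.4 (The optimal exponent).** Where both results apply, the best exponent $\gamma$ in $\beta_n(t_0)=O(n^{-\gamma})$ satisfies

$$m-O\big(\alpha^{-2}\log(m\alpha^2)\big)\ \le\ \gamma\ \le\ m-\Omega(\alpha^{-2}).$$

Hence $\gamma=(1-o(1))m$ as $m\alpha^2\to\infty$ within this range. By Markov's inequality, the same bounds hold for the highest moment in which an accurate condenser can have sensitivity $O(1/n)$.

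**Remark 4.5 (Fixed initialization).** For a deterministic condenser, $\beta_n(t_0)$ is $0$ or $1$, so Proposition 4.3 forces it to be $1$. Thus, under the conditions of case 1, the deterministic $O(1/n)$ estimate of Dong et al. has no counterpart for ReLU extractors. This applies to DM with any fixed seed for which it is accurate on all datasets.

### 4.3 Privacy Bound of Models Trained on Synthetic Data

We adopt the training model of Dong et al.

**Assumption 4.6.** The model parameter has density $P(\theta\mid\mathcal S)\propto\exp(-\sum_j l(\theta,s_j))$ with respect to a fixed measure, and every $l(\theta,\cdot)$ is $L$-Lipschitz.

**Proposition 4.7.**

1. *For the condenser of Proposition 4.2 and all neighbors,*
$$\mathbb E_\omega\,D_{KL}\big(P(\cdot\mid\mathcal S)\,\|\,P(\cdot\mid\mathcal S')\big)\le CL^2/n^2.$$
*For every $\epsilon>0$, the release $(\omega,\theta)$ is $(\epsilon,\delta)$-differentially private with $\delta=C\,(L/(n\epsilon))^{\gamma_-}$.*

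2. *Let $\theta=(w,b)$ range over the unit ball of $\mathbb R^{d+1}$ with Lebesgue measure, and let $l(\theta,s)=\mathrm{ReLU}(w\cdot s+b)$. In either case of Proposition 4.3, there are $\epsilon_0,c_1>0$, which may depend on $d$ but not on $n$, with the following property. If a condenser is $\alpha$-accurate with probability at least $1-\delta$ on every dataset, and $(\omega,\theta)$ is $(\epsilon_0,\delta)$-differentially private, then $\delta\ge c_1n^{-\gamma_+}$.*

The proof is in Appendix C.

**Connection to DP.** Carlini et al. (2022) observe that Assumption 4.6 describes the exponential mechanism, which is already private. Its budget does not decrease with $n$, so the decay above is due to condensation. We do not claim a better private learning algorithm: reweighting the loss on the raw data by $m/n$ also gives a budget $O(m/n)$. Proposition 4.7 measures what condensation itself can supply when none of its randomness is secret.

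## 5. Discussion and Conclusion

Non-linear condensation cannot be as stable as linear condensation, but it can fail with probability far below $1/n$. To leading order, the best exponent is the number of synthetic samples.

The results have limits. The constants are extremely large in $m$ and $1/\alpha$, so our condenser is not a practical replacement for DM, and we report no experiments. The lower bounds use worst-case datasets. Assumption 4.1 excludes convolutions, biases and augmentation.

Two questions remain open. A factor $\log(m\alpha^2)$ separates the second-order terms in Remark 4.4. For $m$ beyond exponential in $\alpha^{-1/3}$, we only locate the exponent between $(1-o(1))m$ and $2m$.

## References

- Barron, A. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.
- Carlini, N., Feldman, V., Nasr, M. No free lunch in "Privacy for free: How does dataset condensation help privacy". arXiv:2209.14987, 2022.
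- Chase, Z., Chornomaz, B., Moran, S., Yehudayoff, A. Local Borsuk–Ulam, stability, and replicability. *STOC*, 2024.
- Chen, H., et al. Turning black box into white box: Dataset distillation leaks. arXiv:2603.01053, 2026.
- Cho, Y., Saul, L. Kernel methods for deep learning. *NeurIPS*, 2009.
- DeVore, R., Howard, R., Micchelli, C. Optimal nonlinear approximation. *Manuscripta Math.*, 1989.
- Dold, A. Simple proofs of some Borsuk–Ulam results. *Contemp. Math.* 19, 1983.
- Dong, T., Zhao, B., Lyu, L. Privacy for free: How does dataset condensation help privacy? *ICML*, 2022.
- Dym, N., Lawrence, H., Siegel, J. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.
- Halko, N., Martinsson, P.-G., Tropp, J. Finding structure with randomness. *SIAM Review*, 2011.
- *How much source data does distribution matching need?* arXiv:2612.32843, 2026.
- Kumabe, S., Yoshida, Y. Lipschitz continuous algorithms for graph problems. *FOCS*, 2023.
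- Levy, A., Ramadas, H., Rothvoss, T. Deterministic discrepancy minimization via the multiplicative weight update method. *IPCO*, 2017.
- Matoušek, J. *Using the Borsuk–Ulam Theorem*. Springer, 2003.
- Pesenti, L., Vladu, A. Discrepancy minimization via regularization. *SODA*, 2023.
- Yoshida, Y., Ito, S. Average sensitivity of Euclidean $k$-clustering. *NeurIPS*, 2022.
- Zhao, B., Bilen, H. Dataset condensation with distribution matching. arXiv:2110.04181, 2021.

## A. Proof of Proposition 4.2

Put $q=\gamma_-$, so that $2<q<m$. Primes denote a second run with the same seed. Every random draw below is fresh and belongs to the seed.

We use two standard facts. The positive part $M\mapsto M_+$ of a symmetric matrix is 1-Lipschitz in Frobenius norm, being the projection onto a convex cone. Also, nonzero vectors satisfy

$$\|\hat u-\hat u'\|\le2\|u-u'\|/\|u\|.\tag{1}$$

### A.1 A stable factorization

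Let $\Sigma=\frac1n\sum_{x\in\mathcal T}xx^\top$.

**Lemma A.1.** *For $0<\tau\le1$ there is a random matrix $U=U(\mathcal T)$ with $d$ rows and $2m\lceil1/\tau\rceil$ columns such that $0\preceq\Sigma-UU^\top\preceq2\tau I$ almost surely. For neighbors, $\mathbb E\|U-U'\|_F^q\le C_\tau n^{-q}$, with $C_\tau$ independent of $n$ and $d$.*

*Proof.* Start with $R=\Sigma$ and repeat the following $\lceil1/\tau\rceil$ times. Draw a standard Gaussian $d\times2m$ matrix $Z$ and set

$$B=(R-\tau I)_+,\qquad \chi=\min\{1,\|B\|_F/\tau\},\qquad Y=\chi\frac{BZ}{\|BZ\|_F},\qquad R\leftarrow R-\tau YY^\top.$$

Here $Y=0$ if $B=0$. Let $U$ be the concatenation of the matrices $\sqrt\tau\,Y$, so that the final $R$ is $\Sigma-UU^\top$.

If $\Pi$ projects onto the range of $B$, then $\tau YY^\top\preceq\tau\Pi\preceq R$. So $R$ decreases and stays positive semidefinite. If its final operator norm exceeded $2\tau$, then $\chi=1$ in every round and the trace would fall by $\tau$ in every round. Since $\operatorname{tr}\Sigma\le1$, the final $R$ would vanish, a contradiction.

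For stability, (1) gives

$$\|Y-Y'\|_F\le\frac{\|B-B'\|_F}{\tau}+\frac2\tau\,\|(B-B')Z\|_F\,\frac{\|B\|_F}{\|BZ\|_F},$$

where the last term is omitted if $B$ or $B'$ vanishes. For fixed $M\neq0$, the ratio $\|MZ\|_F^2/\|M\|_F^2$ is a convex combination of chi-squared variables with $2m$ degrees of freedom. By Jensen's inequality, its moments of order $\pm q$ are at most those of one such variable. These are finite because $q<m$.

Cauchy–Schwarz now gives $\mathbb E[\|Y-Y'\|_F^q\mid R,R']\le C_\tau\|R-R'\|_F^q$. We also have $\|YY^\top-Y'Y'^\top\|_F\le2\|Y-Y'\|_F$ and $\|\Sigma-\Sigma'\|_F\le2/n$. Induction over the rounds finishes the proof. ∎

### A.2 A stable dictionary

**Lemma A.2.** *There are an integer $N\le C$, random points $z_1,\dots,z_N$ in the unit ball and a random probability vector $w$, all computed from $\mathcal T$ except for $N$, such that*

$$\Big\|\sum_aw_a\varphi(z_a)-\Phi(\mathcal T)\Big\|\le\frac\alpha2\quad\text{almost surely}.$$

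*For neighbors, $\mathbb E\big(\|w-w'\|+\max_a\|z_a-z_a'\|\big)^q\le Cn^{-q}$.*

*Proof.* Let $J$ be a large integer, to be chosen from $\alpha$ and $\kappa$, and put $\tau=1/J$. We first find points whose features have convex hull within $\alpha/4$ of $\Phi(\mathcal T)$. If $d<J$, a fixed $\alpha/4$-net of the unit ball suffices.

Suppose $d\ge J$, and condition on $U$ from Lemma A.1. Draw $x$ uniformly from $\mathcal T$, and independently draw $e$ uniformly from the basis vectors $e_1,\dots,e_J$. These draws are used only in the analysis. Define

$$\bar x=UU^\top(UU^\top+\tau I)^{-1}x,\qquad \tilde x=\bar x+\sqrt{\|x\|^2-\|\bar x\|^2}\;e.$$

Since $x-\bar x=\tau(UU^\top+\tau I)^{-1}x$ and $\Sigma\preceq UU^\top+2\tau I$, we have

$$\mathbb E\,(x-\bar x)(x-\bar x)^\top\preceq2\tau I,\qquad \mathbb E\,ee^\top\preceq\tau I.$$

Take two independent copies, indexed by 1 and 2. Each of $x_1\cdot x_2$, $x_1\cdot\tilde x_2$ and $\tilde x_1\cdot\tilde x_2$ is then within $O(\sqrt\tau)$ of $\bar x_1\cdot\bar x_2$ in $L^1$. Likewise $\|\tilde x\|^2$ is within $O(\sqrt\tau)$ of $\|x\|^2$. The implied constants are absolute.

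Let $\operatorname{clip}$ be the projection onto the unit ball. The quantity $\langle\varphi(\operatorname{clip}u),\varphi(\operatorname{clip}v)\rangle$ is a uniformly continuous function of the Gram matrix of $(u,v)$ for $\|u\|,\|v\|\le2$. This function does not depend on $d$. Expanding the squared norm therefore shows that, for large $J$,

$$\|\mathbb E\,\varphi(\operatorname{clip}\tilde x)-\Phi(\mathcal T)\|\le\alpha/8.$$

Put $F=[U,e_1,\dots,e_J]$, so that $\|F\|_{\rm op}\le\sqrt2$. Every $\tilde x$ equals $Fy$ for some $y$ with $\|y\|\le1+\tau^{-1/2}$. Fix an $\alpha/16$-net $y_1,\dots,y_N$ of this ball, whose dimension is independent of $d$. The points $z_a=\operatorname{clip}(Fy_a)$ have the required convex hull. Lemma A.1 gives their stability.

In both cases, let $w$ be the probability vector minimizing

$$\Big\|\sum_aw_a\varphi(z_a)-\Phi(\mathcal T)\Big\|^2+\frac{\alpha^2}{16}\|w\|^2.$$

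The minimum is at most $\alpha^2/8$. By strong convexity, $w$ is a Lipschitz function of the numbers $\langle\varphi(z_a),\varphi(z_b)\rangle$ and $\langle\varphi(z_a),\Phi(\mathcal T)\rangle$. Between neighbors, each of these changes by at most $2\max_a\|z_a-z_a'\|+2/n$. ∎

### A.3 Stable sparsification

**Lemma A.3.** *Let $\Gamma$ be a positive semidefinite $N\times N$ matrix with diagonal at most $1$, and let $w$ be a probability vector. A randomized algorithm returns a probability vector $u$ with at most $m$ nonzero entries such that $(u-w)^\top\Gamma(u-w)\le2/k$ almost surely. For any two inputs,*

$$\mathbb E\|u-u'\|^q\le C_N\big(\|\Gamma-\Gamma'\|_F+\|w-w'\|\big)^q.$$

*Proof.* If $N\le m$, return $w$. Otherwise define

$$\lambda=\frac1{k\ln(m/k)},\qquad h(x)=\int_0^x\ln\frac{y+1/k}{y+1/m}\,dy,$$

$$f(u)=(u-w)^\top\Gamma(u-w)+\lambda\sum_ah(u_a).$$

The penalty lies in $[0,1/k]$ on the simplex, so $f(w)\le1/k$. Starting at $u=w$, we shrink the support while raising $f$ by at most $1/k$ in total.

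**Directions of negative curvature.** Suppose $u$ has support $\sigma$ of size $j>m$. At least $j-k$ indices in $\sigma$ have $u_a\le1/k$. For these,

$$h''(u_a)=-\frac{1/k-1/m}{(u_a+1/k)(u_a+1/m)}\le-\frac1{3(u_a+1/m)}.$$

Restrict to these indices and put $\Lambda=\operatorname{diag}\sqrt{u_a+1/m}\preceq I$. The trace of $\Lambda\Gamma\Lambda$ is at most $1+j/m$, so at most $12(1+j/m)/\lambda$ of its eigenvalues exceed $\lambda/12$. If $y$ lies in the span of the remaining eigenvectors, then $\xi=\Lambda y$ satisfies

$$\xi^\top\nabla^2f\,\xi\le\Big(\frac\lambda6-\frac\lambda3\Big)\|y\|^2\le-\frac\lambda6\|\xi\|^2.\tag{2}$$

Recall that $q=m-26/\lambda>0$ and $1/\lambda>k\ge8$. Thus (2) holds on a subspace of $\mathbb R^\sigma$ of dimension at least

$$j-k-\frac{12(1+j/m)}\lambda\ \ge\ m-k-\frac{24}\lambda\ >\ q+3.\tag{3}$$

**The walk.** We run phases $j=N,N-1,\dots,m+1$. Phase $j$ begins with at most $j$ nonzero entries and ends with at most $j-1$. Fix a large $V_0$, and then a small step size $\eta\le e^{-V_0-1}/2$. Both will depend only on $N,m,k$.

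In phase $j$, let $V(u)=\sum_{a\in\sigma}\ln u_a$ if the support $\sigma$ has size $j$, and $V(u)=-\infty$ otherwise. Put

$$\chi(u)=\min\{1,(V(u)+V_0+1)_+\}.$$

On vectors with at most $j$ nonzero entries, $e^V$ is the $j$-th elementary symmetric polynomial. Hence $\chi$ is Lipschitz.

If $\chi(u)=0$, a step does nothing. Otherwise all entries in $\sigma$ exceed $e^{-V_0-1}$. Let $\Pi$ project onto the vectors supported on $\sigma$ with sum zero. Taking derivatives within $\mathbb R^\sigma$, define

$$H=\Pi\big(\nabla^2f+\eta^{-4}\nabla f\nabla f^\top+\eta^{-4}\nabla V\nabla V^\top\big)\Pi,\qquad B=(-H)_+.$$

Intersect the subspace in (3) with the orthogonal complement of $\mathbf 1,\nabla f,\nabla V$. The min-max principle then shows that

$$B\text{ has more than }q\text{ eigenvalues that are at least }\lambda/6.\tag{4}$$

Draw $g$ uniformly from the unit sphere of $\mathbb R^N$ and update

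$$u^+=u+\eta\,\chi(u)\,\xi,\qquad \xi=Bg/\|Bg\|.$$

This is defined almost surely, and $u^+$ is a probability vector with the same support. The phase makes $M=\lceil4(V_0+1)/\eta^2\rceil$ steps. It then subtracts the $j$-th largest entry from all entries, takes positive parts and renormalizes.

**Accuracy.** Since $\xi$ lies in the range of $B$, we have $\xi^\top H\xi\le0$. Together with $\nabla^2f\succeq-\lambda mI$, this gives

$$\xi^\top\nabla^2f\,\xi\le0,\qquad |\xi\cdot\nabla f|,\ |\xi\cdot\nabla V|\le\eta^2\sqrt{\lambda m}.$$

The third derivatives of $f$ are bounded, and $\nabla^2V\preceq-I$. Taylor's theorem therefore gives, for some $C_1$ depending only on $m$ and $k$,

$$f(u^+)\le f(u)+C_1\eta^3,\qquad V(u^+)\le V(u)-\tfrac12\eta^2\chi(u)^2+C_1\eta^3.$$

Take $\eta$ so small that $MC_1\eta^3\le1/(2kN)$. Initially $V\le0$, and $\chi=1$ whenever $V\ge-V_0$. By the choice of $M$, the value of $V$ is below $-V_0$ at some time. After the last step it is therefore at most $1-V_0$.

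The $j$-th largest entry is then at most $e^{(1-V_0)/N}$. We choose $V_0$ so that this is at most $1/(2N)$, and so that the closing subtraction and renormalization raise $f$ by at most $1/(2kN)$. This is possible because $f$ is Lipschitz, uniformly in the input. Each phase thus raises $f$ by at most $1/(kN)$, and finally $f(u)\le2/k$.

**Stability.** Condition on both runs up to some step, and let

$$D=\|u-u'\|+\|\Gamma-\Gamma'\|_F+\|w-w'\|.$$

If $\chi(u)$ or $\chi(u')$ vanishes, then $\|u^+-u'^+\|\le C_ND$ because $\chi$ is Lipschitz. If both are positive and the supports differ, then $D\ge e^{-V_0-1}$ and the same bound is immediate.

In the remaining case, both points lie in one face with entries at least $e^{-V_0-1}$. There $B$ is Lipschitz in $(u,\Gamma,w)$, so (1) yields

$$\|u^+-u'^+\|\le C_ND\,(1+\|Bg\|^{-1}).$$

By (4), $\|Bg\|$ is at least $\lambda/6$ times the length of the projection of $g$ onto a subspace of dimension greater than $q$. Hence $\mathbb E\|Bg\|^{-q}\le C_N$. Each step therefore multiplies $\mathbb E D^q$ by at most a constant. The closing operation of a phase is Lipschitz, since its normalizing sum is at least $1/2$. There are at most $NM$ steps in total, which proves the lemma. ∎

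### A.4 The condenser

Apply Lemma A.3 to the weights of Lemma A.2, with $\Gamma_{ab}=\langle\varphi(z_a),\varphi(z_b)\rangle$. Output $mu_az_a$ for each $a$ with $u_a>0$, and pad with zeros to obtain $m$ samples. Homogeneity gives $\Phi(\mathcal S)=\sum_au_a\varphi(z_a)$, so the error is at most $\alpha/2+\sqrt{2/k}\le\alpha$.

To compare two outputs, match samples with the same index and match the rest arbitrarily. The triangle inequality gives

$$\Delta(\mathcal S,\mathcal S')\le m\sum_a\|u_az_a-u'_az'_a\|.$$

Apply Lemma A.3 conditionally on the two dictionaries, and then Lemma A.2. This yields $\mathbb E\Delta^q\le Cn^{-q}$, and Markov's inequality bounds $\beta_n(t)$. ∎

## B. Proof of Proposition 4.3

For a function $f$ on the unit sphere, write $\langle f,\mathcal S\rangle=\frac1m\sum_j\|s_j\|f(\hat s_j)$, and similarly for $\mathcal T$. Assumption 4.1 gives

$$\|\Phi(\mathcal S)-\Phi(\mathcal T)\|^2=\sum_ia_i\big\|\langle u^{\otimes i},\mathcal S\rangle-\langle u^{\otimes i},\mathcal T\rangle\big\|_F^2.$$

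Let $f=f_2+f_4$ be the sum of a quadratic and a quartic form. Identifying forms with symmetric tensors, put $\|f\|_*^2=\|f_2\|_F^2/a_2+\|f_4\|_F^2/a_4$. If $\mathcal S$ is $\alpha$-accurate, Cauchy–Schwarz and the term $i=0$ give

$$|\langle f,\mathcal S\rangle-\langle f,\mathcal T\rangle|\le\alpha\|f\|_*,\qquad \frac1m\sum_j\|s_j\|\le b_0:=1+\frac\alpha{\sqrt{a_0}}.\tag{5}$$

### B.1 From topology to probability

Choose a prime $p$ with $m<p\le2m$, and let $G$ be the group of $p$-th roots of unity. For an integer $\gamma\ge1$, let

$$E=\Big\{(\mu_0g_0,\dots,\mu_\gamma g_\gamma):\ \mu_i\ge0,\ \sum_i\mu_i=1,\ g_i\in G\Big\}.$$

This is the $(\gamma+1)$-fold join of $G$. It is a $\gamma$-dimensional, $(\gamma-1)$-connected simplicial complex, on which $G$ acts freely by multiplication. For $v\in E$ and an integer $e\ge1$, define the unit vector $v^{[e]}=(\mu_ig_i^e)_i/\|\mu\|\in\mathbb C^{\gamma+1}$. It is continuous in $v$, and $(gv)^{[e]}=g^ev^{[e]}$. Hermitian products are linear in the first argument.

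We use **Dold's theorem** (Dold, 1983; Matoušek, 2003, §6.2): for a nontrivial finite group $G$, there is no continuous equivariant map from a $(\gamma-1)$-connected $G$-space to a finite free $G$-complex of dimension at most $\gamma-1$.

**Lemma B.1.** *Let $x$ be a continuous map from $E$ to the unit sphere of $\mathbb R^d$, and let $G$ act orthogonally on a Euclidean space $W$. Let $\Psi:E\times\mathbb R^d\to W$ be continuous and uniformly Lipschitz in its second argument, with $\Psi(gv,s)=g\Psi(v,s)$. Put $\Psi(v,\mathcal S)=\frac1m\sum_j\Psi(v,s_j)$. Suppose there are an invariant set $A\subset W$, numbers $\rho,\eta>0$ and a multiset $\mathcal T_0$ of at most $n/2$ records such that:*

- *(a) the open $\rho$-neighborhood of $A$ maps continuously and equivariantly to a finite free $G$-complex of dimension at most $\gamma-1$;*
- *(b) if $\mathcal T$ consists of $\mathcal T_0$ and unit vectors within $\eta$ of $\{x(gv):g\in G\}$, then $\Psi(v,\mathcal S)\in A$ for every $\alpha$-accurate $\mathcal S$.*

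*Then every condenser has $\beta_n(t_0)\ge cn^{-\gamma}$. The constants depend only on $m,\gamma,\rho,\eta$, the Lipschitz constant of $\Psi$ and the modulus of continuity of $x$.*

*Proof.* Subdivide $E$ barycentrically until $x$ varies by at most $\eta$ on each simplex. Choose a representative of each orbit of vertices. For a vertex $a$, let $x_a$ be the value of $x$ at its representative, so that $x_{ga}=x_a$.

Put $n'=n-|\mathcal T_0|$. Consider the nonnegative integer vectors $\xi=(\xi_a)$ with sum $n'$ whose support is a simplex. Let $\mathcal T_\xi$ consist of $\mathcal T_0$ and $\xi_a$ copies of each $x_a$. Then $\mathcal T_{g\xi}=\mathcal T_\xi$.

Call two such vectors adjacent if they differ by moving one unit within a simplex. Adjacent vectors give neighboring datasets, and there are at most $Cn^\gamma$ ordered adjacent pairs. Suppose $\beta_n(t_0)<1/(Cn^\gamma)$. By the union bound, there is a seed for which every output $\mathcal S_\xi$ is accurate and all adjacent outputs are within $t_0$. Fix this seed.

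For $v\in E$ with barycentric coordinates $(v_a)$, define probability weights

$$\pi_\xi(v)\ \propto\ \prod_a\big(1-|\xi_a-n'v_a|\big)_+.$$

Rounding $n'v$ while preserving its sum shows that some product is positive. So the weights are continuous, and $\pi_{g\xi}(gv)=\pi_\xi(v)$. Consequently

$$F(v)=\sum_\xi\pi_\xi(v)\,\Psi(v,\mathcal S_\xi)$$

is continuous and equivariant.

If $\pi_\xi(v)>0$, then $\xi$ is supported in the smallest simplex containing $v$. Each point $x_a$ that it uses is thus within $\eta$ of some $x(gv)$, and (b) gives $\Psi(v,\mathcal S_\xi)\in A$. Two such vectors $\xi$ differ by at most one in each of at most $\gamma+1$ coordinates. They are therefore joined by at most $\gamma$ adjacent steps, and their outputs are within $\gamma t_0$.

For small $t_0$, the Lipschitz property now places $F(v)$ at distance less than $\rho$ from $A$, for all $v$. By (a), this contradicts Dold's theorem. ∎

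### B.2 The exponent $2m$

Take $\gamma=2m$ and $x(v)=v^{[1]}\in\mathbb C^{2m+1}\subset\mathbb R^d$. Let $g$ act on coordinate $i$ of $W=\mathbb C^m$ by $g^i$. Define

$$\Psi(v,s)=\big(|z|\,(z/|z|)^i\big)_{i=1}^m,\qquad z=\langle v^{[1]},s\rangle.$$

This map is equivariant and Lipschitz in $s$. Take $\mathcal T_0$ empty and $\eta=1/8$.

For $f(u)=|\langle v^{[1]},u\rangle|^2$ we have $\|f\|_*=\sqrt{2/a_2}$, and every dataset in (b) has $\langle f,\mathcal T\rangle\ge3/4$. By (5), an accurate set has $\langle f,\mathcal S\rangle\ge1/4$. The numbers $z_j=\langle v^{[1]},s_j\rangle$ satisfy $\|s_j\|f(\hat s_j)\le|z_j|\le\|s_j\|$, so

$$\frac14\le\frac1m\sum_j|z_j|\le b_0.$$

Let $A$ be the set of averages $\frac1m\sum_j(|z_j|(z_j/|z_j|)^i)_{i=1}^m$ over all tuples obeying these inequalities. It is compact and invariant, and (b) holds.

We claim that $0\notin A$. Write $z_j=|z_j|\zeta_j$ with $|\zeta_j|=1$, and suppose $\sum_j|z_j|\zeta_j^i=0$ for $1\le i\le m$. The polynomial $Q(\zeta)=\prod_j(1-\bar\zeta_j\zeta)$ has degree $m$ and constant term $1$. Hence $0=\sum_j|z_j|Q(\zeta_j)=\sum_j|z_j|$, a contradiction.

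With $\rho=\operatorname{dist}(0,A)$, normalization maps the open $\rho$-neighborhood of $A$ to the sphere $S^{2m-1}$. The action on this sphere is free because $p>m$. So (a) holds, and Lemma B.1 proves case 1.

### B.3 The exponent $m-c_0\alpha^{-2}$

The argument above lets each synthetic sample use a weight and an angle. We now remove the angle by forcing it into one of $p$ clusters.

**A quartic with $p$ separated clusters.** The binary expansion of $p$ gives integers $1=e_1<\dots<e_D=p$, with $D\le2\log_2p+1$, such that each $e_j$ with $j\ge2$ equals $e_{j'}+e_{j''}$ for some $j',j''<j$. Put $r=D+1$. Let $G$ act on $y=(y_0,z_1,\dots,z_D)\in\mathbb R\times\mathbb C^D$ by $z_j\mapsto g^{e_j}z_j$. Define the invariant polynomials

$$H(y)=\sum_{j=1}^D\big(|z_j|^2-y_0^2\big)^2+\sum_{j=2}^D|y_0z_j-z_{j'}z_{j''}|^2+|y_0z_D-y_0^2|^2,$$

$$f(y)=2\|y\|^4-\|y\|^2-64r^2H(y).$$

On the unit ball $f\le1$, with equality at $(1,\dots,1)/\sqrt r$. The form $H$ is a sum of $3D$ squares of real quadratic forms, each of squared Frobenius norm at most $3$. Symmetrization does not increase the norm, so $\|H\|_F\le9D$. Hence $\|f\|_*\le C_\kappa r^3$, with $C_\kappa$ depending only on $\kappa$. For small $c_0$, our hypothesis gives $\alpha\|f\|_*\le1/8$.

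Let $O=\{y:\|y\|\le1,\ f(y)>0\}$. On $O$ we have $\|y\|^2>1/2$, and each expression squared in $H$ has modulus below $1/(8r)$. Then $\|y\|^2\le ry_0^2+1/8$, so $y_0^2>3/(8r)$ and each such modulus is below $y_0^2/3$. In particular $|y_0z_j|>\sqrt{2/3}\,y_0^2$ for all $j$. It follows that

$$\operatorname{Re}\big(y_0z_j\,\overline{z_{j'}z_{j''}}\big)>0\quad(j\ge2),\qquad \operatorname{Re}(y_0z_D)>0.$$

Put $\zeta_j=y_0z_j/|y_0z_j|$. These inequalities give continuous invariant functions $\phi_j:O\to(-\pi/2,\pi/2)$ with

$$\zeta_j=\zeta_{j'}\zeta_{j''}\exp(\mathrm i\phi_j)\quad(j\ge2),\qquad \zeta_D=\exp(\mathrm i\phi_1).$$

By induction, $\zeta_j=\zeta_1^{e_j}\exp(\mathrm i\Theta_j)$ for continuous invariant real functions $\Theta_j$. Taking $j=D$ shows that

$$\operatorname{lab}(y)=\zeta_1\exp\big(\mathrm i(\Theta_D-\phi_1)/p\big)$$

is a $p$-th root of unity. Thus $\operatorname{lab}:O\to G$ is locally constant, and $\operatorname{lab}(gy)=g\operatorname{lab}(y)$.

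**The datasets.** Put

$$K=\frac4{a_4}+\frac1{a_2},\qquad \ell=\Big\lfloor\frac1{64K\alpha^2}\Big\rfloor,\qquad \gamma=m-\ell.$$

For small $c_0$, we have $c_0\alpha^{-2}\le\ell<m$. The hypothesis on $d$ lets us use coordinates

$$\mathbb R\times(\mathbb C^{\gamma+1})^D\times\mathbb R^{2\ell}\subset\mathbb R^d.$$

Write the corresponding components of $u\in\mathbb R^d$ as $u_0$, then $w_1,\dots,w_D$, then $u_1,\dots,u_{2\ell}$. Define

$$x(v)=\frac{(1,v^{[e_1]},\dots,v^{[e_D]},0)}{\sqrt r},\qquad y_v(u)=\big(u_0,\langle v^{[e_1]},w_1\rangle,\dots,\langle v^{[e_D]},w_D\rangle\big).$$

The map $y_v$ lists coordinates along a real orthonormal system, and $y_{gv}=g\,y_v$. So $f_v=f\circ y_v$ satisfies $\|f_v\|_*=\|f\|_*$ and $f_{gv}=f_v$. In particular $f_v(x(gv))=1$. Choose $\eta$ so that $f_v\ge1/2$ at all unit vectors within $\eta$ of these points.

Let $\mathcal T_0$ contain $\lfloor n/(4\ell)\rfloor$ copies of each basis vector of $\mathbb R^{2\ell}$. Since $f_v$ vanishes on $\mathcal T_0$, every dataset in (b) has $\langle f_v,\mathcal T\rangle\ge1/4$. By (5), every accurate $\mathcal S$ satisfies

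$$\langle f_v,\mathcal S\rangle\ge1/8.\tag{6}$$

**Samples spent on accuracy.** The polynomials $h_i(u)=2u_i^4-u_i^2$, for $1\le i\le2\ell$, are orthogonal for $\|\cdot\|_*$ and have squared norm $K$. By (5) and Bessel's inequality,

$$\sum_i\big(\langle h_i,\mathcal S\rangle-\langle h_i,\mathcal T\rangle\big)^2\le K\alpha^2.$$

Since $n\ge4\ell$, we have $\langle h_i,\mathcal T\rangle\ge1/(8\ell)$. If no direction $u=\hat s_j$ has $u_i^2>1/2$, then $\langle h_i,\mathcal S\rangle\le0$. This can happen for at most $64\ell^2K\alpha^2\le\ell$ indices.

The other indices, at least $\ell$ in number, are served by distinct samples. Each such sample has $\|y_v(\hat s_j)\|^2<1/2$. Hence

$$f_v(\hat s_j)>0\ \text{ for at most }\gamma=m-\ell\text{ nonzero samples}.\tag{7}$$

**Applying Lemma B.1.** Let $W=\mathbb R^G$, with $G$ permuting the basis $(\mathbf b_g)_{g\in G}$. Define

$$\Psi(v,s)=\|s\|\,f_v(\hat s)_+\ \mathbf b_{\operatorname{lab}(y_v(\hat s))},$$

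interpreted as zero when $f_v(\hat s)\le0$. A segment joining points of $O$ with different labels must contain a zero of $f$. So each coordinate of $y\mapsto f(y)_+\mathbf b_{\operatorname{lab}(y)}$ is Lipschitz on the unit ball. It follows that $\Psi$ is continuous and Lipschitz in $s$, with a constant independent of $d$. It is also equivariant.

Let $A$ be the set of nonnegative vectors in $W$ with at most $\gamma$ nonzero entries and sum at least $1/8$. By (6) and (7), condition (b) holds.

Put $\rho=1/(16\gamma)$. A vector at distance less than $\rho$ from $A$ has between $1$ and $\gamma$ entries above $\rho$. Subtracting $\rho$, taking positive parts and normalizing maps it equivariantly into the $(\gamma-1)$-skeleton of the simplex with vertex set $G$. The action on this skeleton is free, because $p$ is prime and $\gamma<p$. So (a) holds.

Lemma B.1 gives $\beta_n(t_0)\ge cn^{-(m-\ell)}$, which proves case 2. ∎

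## C. Proof of Proposition 4.7

**Upper bound.** Fix the seed, and write $P,P'$ for the two parameter distributions. The function $h(\theta)=\sum_jl(\theta,s_j')-\sum_jl(\theta,s_j)$ satisfies $|h|\le L\Delta$, and

$$\ln(P/P')=h+\ln\mathbb E_Pe^{-h}.$$

Thus $|\ln(P/P')|\le2L\Delta$. Hoeffding's lemma also gives

$$D_{KL}(P\|P')=\mathbb E_Ph+\ln\mathbb E_Pe^{-h}\le L^2\Delta^2/2.$$

Since $\gamma_->2$, Proposition 4.2 bounds the expectation of the right side by $CL^2/n^2$.

The seed has the same law under both datasets. The privacy loss of $(\omega,\theta)$ is therefore at most $\epsilon$ unless $\Delta>\epsilon/(2L)$. This event has probability at most $C(L/(n\epsilon))^{\gamma_-}$.

**Lower bound.** For the stated loss, $P(\cdot\mid\mathcal S)$ depends continuously on $\mathcal S$ in total variation. It determines $\sum_j\mathrm{ReLU}(w\cdot s_j+b)$ on the unit ball, because this function vanishes at the origin. By homogeneity it determines the function everywhere. Two derivatives in $b$ recover every one-dimensional projection of $\mathcal S$, and hence $\mathcal S$ itself by the Cramér–Wold theorem.

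By (5), accurate sets have mean norm at most $b_0$. Pairs of sets obeying this norm bound and $\Delta\ge t_0$ form a compact set. Their parameter distributions are therefore at total variation distance at least some $\tau>0$, independent of $n$. Put $\epsilon_0=\ln(1+\tau/2)$. Each such pair satisfies $\int(P-e^{\epsilon_0}P')_+\ge\tau/2$.

By Proposition 4.3, some neighbors fail with probability at least $cn^{-\gamma_+}/2$. With probability at least $cn^{-\gamma_+}/2-2\delta$, both of their outputs are accurate and $\Delta>t_0$. Applying differential privacy to the event $\{(\omega,\theta):P(\theta)>e^{\epsilon_0}P'(\theta)\}$ gives

$$\delta\ \ge\ \mathbb E_\omega\int(P-e^{\epsilon_0}P')_+\ \ge\ \frac\tau2\Big(\frac c2\,n^{-\gamma_+}-2\delta\Big).$$

Rearranging yields $\delta\ge c_1n^{-\gamma_+}$. ∎
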